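# The Depth of Non-Expansive Linear RNNs for State Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

Most linear recurrent neural networks (RNNs) used for language modeling keep their transition matrices at spectral norm at most one. Such networks can recognize every regular language, but the known constructions use a number of layers that grows with the language. Without the norm constraint, a constant number of layers is enough. Is the growth necessary? We show that it is, and determine it exactly: in the worst case, an automaton with $n$ states needs $n-1$ layers. Similarly, tracking $n$ Boolean variables under assignments needs exactly $n$ layers. The lower bounds hold for every fixed width and every precision of $T^{o(1)}$ bits on inputs of length $T$. They allow dense transition matrices, arbitrary maps between layers, positional encodings and short convolutions. In contrast, two layers suffice for every automaton if the norm may be $1+\epsilon$, for any $\epsilon>0$.

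## 1 Introduction

A linear RNN layer updates its state by an affine map whose coefficients are computed from the layer's input. Stacks of these layers can be trained in parallel over time, and are now a common alternative to attention. Their expressiveness is usually measured by *state tracking*, the ability to follow a finite automaton over long inputs [13].

To keep the recurrence stable, architectures such as Mamba [6], Gated DeltaNet [22] and DeltaProduct [20] use *non-expansive* transition matrices, of spectral norm at most one. No regular language is lost under this constraint [5, 20]. However, the proofs go through the Krohn–Rhodes decomposition [8], so the depth depends on the language. Without the constraint, one layer can track any automaton [13, 21]. Even the structured transitions of RWKV-7 need only four layers, by using matrices of norm $\sqrt2$ that copy one coordinate onto another [15]. Siems et al. [20] discuss this contrast as a trade-off between stability and expressiveness. These works leave the following question open:

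*Can non-expansive linear RNNs of some fixed depth recognize all regular languages?*

We answer it with three results.

1. The worst-case depth for automata with $n$ states is exactly $n-1$. The upper bound follows from a classical construction. The lower bound is new, and it holds for a star-free language.

2. The depth needed to track $n$ Boolean variables under assignments such as $v_i\leftarrow v_j$ is exactly $n$. One layer of norm $\sqrt2$ solves the same task.

3. The obstruction disappears if the norm bound is relaxed to $1+\epsilon$, or if the number of bits of precision grows as a suitable power of the input length.

Our starting point is the construction of Emami, Sahraee-Ardakan, Rangan and Fletcher [4]. They convert a contractive ReLU RNN into a unitary one by completing the transition matrix $W$ to an isometry with the block $(I-W^{\mathsf T}W)^{1/2}$, and keeping the added states from reaching the output. We use the same completion to prove a lower bound. Once contractions are replaced by isometries, their singular values describe distances between subspaces, and distances obey the triangle inequality. As a result, if a layer nearly preserves a signal under three of the four settings of two successive input bits, it cannot erase that signal under the fourth. State tracking requires erasures of just this kind.

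### Prior work

Existing limitations on regular languages mostly concern restricted transition matrices. Diagonal models lie in $\mathsf{TC}^0$ [13]. With nonnegative gates and finite precision, the regular languages they recognize are the star-free ones [18]. Shakerinava et al. [19] determine the depth that diagonal models need for solvable groups. These arguments do not extend to dense matrices, since one layer of permutation matrices tracks any finite group. General linear RNNs are contained in $\mathsf{PNC}^1$ [12], but that class includes every regular language. Nowak et al. [14] give an algebraic account of recurrent models, and Petty et al. [16] use the Krohn–Rhodes decomposition to recognize all star-free languages with Gated DeltaNet. We know of no earlier depth lower bound that grows with the automaton and applies to arbitrary non-expansive transitions.

For cascades of finite permutation–reset automata, both the upper bound $n-1$ [23] and its optimality [17] are classical. That lower bound counts group components, so it gives nothing for star-free languages. It also does not cover layers with real-valued states, time-dependent weights or growing precision. Restrictions on a *single* norm-bounded recurrence are familiar from quantum finite automata [1].

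Our proof borrows several ideas. The completion used in [4] goes back to Halmos [7]. Lemma B.1 is a matrix form of the geometric argument behind the bounds of Tsirelson [3] and Landau [9] on quantum correlations. Removing layers one at a time is the strategy of [17], and of the transformer lower bound of Chen, Peng and Wu [2].

## 2 Linear RNNs and State Tracking

**Linear RNNs.** A network of depth $L$, width $N$ and window $w\ge1$ reads letters $x_1,\dots,x_T$ from a finite alphabet. Layer $j$ has a state $h^j_t\in\mathbb R^N$, with fixed initial value $h^j_0$, and evolves as

$$
h^j_t=A^j_t\,h^j_{t-1}+b^j_t+e^j_t. \tag{1}
$$

The *gates* $A^j_t$ and $b^j_t$ are arbitrary functions of the time $t$, the letters $x_{t-w},\dots,x_t$, and the states $h^i_{t-w},\dots,h^i_t$ of all layers $i<j$. The output is an arbitrary function of the same data for all $i\le L$. Letters and states before the start have fixed values. The term $e^j_t$ represents numerical error and is zero in exact arithmetic.

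The model includes feedforward blocks of any size, residual connections, positional encodings and short convolutions. Multiple heads and matrix-valued or complex states are covered by letting $N$ count all real coordinates. The entire network may depend on $T$.

**Non-expansive networks.** All norms are Euclidean or spectral. A network is *non-expansive* if its gates always satisfy $\|A^j_t\|\le1$.

**Precision.** Fix an automaton with a start state and accepting states. A network *solves* the automaton at length $T$ with *precision* $p$ if:

- $\|h^j_0\|\le2^p$ and $\|b^j_t\|\le 2^p$ always hold; and
- for every word of length $T$ and all errors with $\|e^j_t\|\le2^{-p}$, the output at time $T$ says correctly whether the word is accepted.

A network with precision $p$ also has every larger precision. We therefore take $p$ to be an integer with $p\ge2+\log_2T$.

Some condition of this kind is needed for the norm constraint to have content. The $0/1$ transition matrices of an $n$-state automaton become non-expansive when multiplied by $n^{-1/2}$. Hence one layer would suffice if the output could read a signal of size $n^{-T/2}$. Our definition charges for such dynamic range, and it does not let a network exploit a particular rounding rule. It covers the following two standard settings.

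**Proposition 2.1.** *Suppose a non-expansive network, with $\|h^j_0\|,\|b^j_t\|\le2^q$ and $q\ge1$, is correct at length $T$ in exact arithmetic.*

*(a) Suppose that, at each time, the distinct states a layer can take are at least $2^{-q}$ apart. If every state is replaced by the nearest exact state when a gate or the output reads it, then the network has precision $O(q+\log T)$.*

*(b) Suppose the output is the sign of a score whose exact value has magnitude at least $2^{-q}$. If the gates and the score are $2^q$-Lipschitz with respect to the largest change in a state they read, then the network has precision $O(L(q+\log T))$.*

**Proof.** See Appendix A.1.

**Two tracking tasks.** Both of our hard automata have a *blank* letter, which does nothing. Their other letters are called *instructions*.

The *path automaton* $\mathcal P_n$, $n\ge2$, follows a token on the states $1,\dots,n$. For $|i-i'|=1$, the instruction $[i\to i']$ moves the token to $i'$ if it is at $i$, and otherwise has no effect. State $1$ is the start state and the only accepting state. Every word acts by a nondecreasing map, so no word permutes a set of states nontrivially. The language is therefore star-free [11].

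The *assignment automaton* $\mathcal V_n$, $n\ge1$, has Boolean variables $v_1,\dots,v_n$, initially zero. Its instructions are $v_i\leftarrow a$, where $a$ is $0$, $1$ or another variable. It accepts when $v_1=1$. A single layer of width $n$ can store the variables directly, and its transition matrices have norm at most $\sqrt2$.

## 3 Depth Results for Non-Expansive Networks

We begin with the upper bound. It is Zeiger's cascade construction [23], written as a linear RNN.

**Theorem 3.1.** *Every automaton with $n\ge2$ states is solved by a non-expansive network of depth $n-1$ and width $n$. The automaton $\mathcal V_n$ is solved by one of depth $n$ and width $2^{n+1}$. These networks have window $1$ and precision $\lceil\log_2T\rceil+2$, and do not depend on $t$ or $T$. Each transition matrix is a permutation matrix or zero.*

**Proof.** See Appendix A.2.

The construction uses only orthogonal updates and resets. General contractions can also decay, average and count, so one might expect them to save layers. Our main result is that, for these tasks, they save none.

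**Theorem 3.2.** *Consider a non-expansive network of depth $L$, width $N$ and window $w$. Suppose that, at length $T$ and with precision $p$, it solves $\mathcal P_n$ with $L\le n-2$, or solves $\mathcal V_n$ with $L\le n-1$. Then*

$$
T\le (w+1)\left[\,4n\,(6Np)^{16N}\right]^{L}. \tag{2}
$$

**Proof.** See Appendix B.

For fixed $N$ and $w$, and $L\ge1$, inequality (2) forces $p=\Omega\big(T^{1/(16NL)}\big)$. The two theorems thus determine the depth.

**Corollary 3.3.** *Among families of non-expansive networks with bounded width, bounded window and precision $T^{o(1)}$, the least depth that solves $\mathcal P_n$ at all lengths is $n-1$. For $\mathcal V_n$ it is $n$. In particular, no fixed depth recognizes all regular languages, or even all star-free languages.*

The width and window in the corollary may depend on the automaton in any way. With polylogarithmic precision and bounded window, (2) shows further that saving one layer requires width $\Omega(\log T/\log\log T)$.

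The assignment task shows where the difficulty comes from. Let $z$ be a scratch variable, and let two bits $\alpha,\beta$ select two successive instructions:

| | bit $=0$ | bit $=1$ |
|---|---|---|
| first instruction ($\alpha$) | $z\leftarrow v_i$ | $z\leftarrow a$ |
| second instruction ($\beta$) | $z\leftarrow v_i$ | $v_i\leftarrow z$ |

The variable $v_i$ is overwritten by $a$ only when $\alpha=\beta=1$. Suppose the gates of a layer see the two bits separately. The part of its state that survives long sequences of the three harmless choices then also survives the fourth. On this part the layer is invertible, so it accumulates old information that it cannot erase. A counting argument produces two inputs that have different effects on $v_i$ and that the layer cannot tell apart. These inputs serve as instructions for the next layer. Each layer defeated in this way uses up one scratch variable.

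## 4 Depth Results with Expansion or High Precision

The next result shows that both quantitative assumptions of Corollary 3.3 are needed.

**Theorem 4.1.** *Consider any automaton with $n\ge2$ states and alphabet $\Sigma$.*

*(a) For every $\epsilon\in(0,1]$, it is solved by a network of depth $2$ with $\|A^j_t\|\le1+\epsilon$, width $O(n+|\Sigma|\epsilon^{-1}\log n)$, window $1$ and precision $O(\log(nT))$.*

*(b) For every $L\ge1$, it is solved by a non-expansive network of depth $L$, width $n^2$, window $1$ and precision $O(T^{1/L}\log n+\log T)$.*

**Proof.** See Appendix A.3.

Both constructions process the input in blocks, as in [10, 15]. By part (a), the worst-case depth falls from $n-1$ to at most $2$ as soon as the norm bound exceeds one. By part (b) and Theorem 3.2, a shallow non-expansive network of width $n^2$ needs a precision for $\mathcal P_n$ that lies between two positive powers of $T$.

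## 5 Conclusion

Bounding the spectral norm of a linear RNN by one has an exact cost in depth: $n-1$ layers for $n$ states in the worst case, and $n$ layers for $n$ variables. Orthogonal updates with resets already attain these depths. No fixed increase in width reduces them, whereas any fixed amount of expansion brings them down to at most two.

Our bound is asymptotic in the input length, and the right side of (2) is exponential in the width. Whether that dependence can be made polynomial remains open.

## A Proofs of the Upper Bounds

### A.1 Proof of Proposition 2.1

(a) Take $p\ge q+\log_2T+2$. If a layer receives its exact gates, its state error is at most $T2^{-p}\le2^{-q}/4$, because the transitions are non-expansive. Its exact state is then recovered whenever it is read. By induction on $j$, every layer receives its exact gates, and the output is correct.

(b) Let $\varepsilon_j$ be the largest state error in layers $1,\dots,j$, with $\varepsilon_0=0$. Exact states before time $T$ have norm at most $T2^q$. One step therefore increases the error of layer $j$ by at most $2^{-p}+2^q\varepsilon_{j-1}(T2^q+1)$. It follows that

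$$
\varepsilon_j\le T2^{-p}+2T^24^q\varepsilon_{j-1},\qquad\text{so}\qquad \varepsilon_L\le2^{-p}(3T^24^q)^L .
$$

For a suitable $p=O(L(q+\log T))$, the score changes by at most $2^q\varepsilon_L<2^{-q}$. ∎

### A.2 Proof of Theorem 3.1

For a general automaton, call any set of $n-j$ states a *$j$-flat*, and let $d=n-1$. For $\mathcal V_n$, whose letters act as affine maps of $\mathbb F_2^n$, call any affine subspace of dimension $n-j$ a $j$-flat, and let $d=n$. In both cases a $d$-flat is a single state. The number of $j$-flats inside a $(j-1)$-flat depends only on $j$, and is at most the stated width. Number them in a fixed way.

The network maintains a chain $Q_0\supset Q_1\supset\dots\supset Q_d$, where $Q_j$ is a $j$-flat and $Q_d$ consists of the current state. Layer $j$ stores the standard basis vector indexed by the number of $Q_j$ inside $Q_{j-1}$.

On reading a letter $x$, we construct the new chain in increasing order of $j$, so that $x(Q_j)\subseteq Q_j'$. Start with $Q_0'=Q_0$. Layer $j$ can read both $Q_{j-1}$ and $Q'_{j-1}$ from the lower layers. There are two cases.

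- If $x$ is injective on $Q_{j-1}$, it maps the $j$-flats of $Q_{j-1}$ bijectively to those of $Q'_{j-1}$. Set $Q'_j=x(Q_j)$. This update is a permutation matrix determined by $x$, $Q_{j-1}$ and $Q'_{j-1}$.
- Otherwise, $x(Q_{j-1})$ lies in some $j$-flat of $Q'_{j-1}$. Let $Q_j'$ be the first such flat. This update has $A=0$, with $b$ the corresponding basis vector.

Then $Q_d'$ consists of the new state. Accumulated errors are at most $T2^{-p}\le1/4$, so reading each state as the nearest basis vector gives the exact gates and output. ∎

### A.3 Proof of Theorem 4.1

Each word has an $n\times n$ transition matrix with a single $1$ in each column and zeros elsewhere. Its norm is at most $\sqrt n$.

(a) Choose an integer $k=O(\epsilon^{-1}\log n)$ with $\lambda:=n^{1/(2k)}\le1+\epsilon$. The first layer stores $t\bmod k$ and the last $k$ letters in one-hot form. It uses a cyclic permutation and a shift register, both of which are non-expansive.

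The second layer starts at the basis vector of the start state. If $k\nmid t$, it applies $\lambda I$. If $k\mid t$, it applies $\lambda^{1-k}M$, where $M$ is the transition matrix of the last $k$ letters. Both matrices have norm at most $\lambda$. The state at time $t$ is $\lambda^{t\bmod k}$ times the basis vector of the automaton's state at the latest multiple of $k$. The output applies the remaining stored letters to that state.

Any product of consecutive transitions of the second layer is the transition matrix of a word times a scalar of size at most $\lambda^k$. Its norm is thus at most $n$. Errors stay below $nT2^{-p}$, so the exact states can be recovered with $p=O(\log(nT))$.

(b) Let $k=\lceil T^{1/L}\rceil$. For each $j$, divide time into *$j$-blocks* of length $k^j$, cutting the last block at $T$. Layer $j$ stores an $n\times n$ matrix $H$. When a $(j-1)$-block ends, the layer reads the transition matrix $M$ of that block from layer $j-1$, or from the input if $j=1$. It sets $H\leftarrow n^{-1/2}M$ if this is the first such block in the current $j$-block, and $H\leftarrow n^{-1/2}MH$ otherwise. At all other times $H$ is unchanged.

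These updates are non-expansive on $\mathbb R^{n^2}$. At time $T$, layer $L$ holds a known multiple of the transition matrix of the whole input. Distinct exact states at the same time are at least $n^{-k/2}$ apart, so Proposition 2.1(a) applies. ∎

## B Proof of Theorem 3.2

Write $\sigma_r(A)$ for the $r$-th largest singular value of $A$. For an affine map, singular values refer to its linear part. We use three standard facts:

- **(S1)** $\sigma_r(BAC)\le\sigma_r(A)$ whenever $\|B\|,\|C\|\le1$.
- **(S2)** $|\sigma_r(A)-\sigma_r(B)|\le\|A-B\|$.
- **(S3)** The product $\sigma_1\cdots\sigma_r$ is submultiplicative.

Throughout, set

$$
R=4^p,\qquad \delta=2^{-p},\qquad \Gamma=(6Np)^{16N}.
$$

### B.1 Three products control the fourth

**Lemma B.1.** *Let $X_0,X_1\in\mathbb R^{N\times r}$ and $Y_0,Y_1\in\mathbb R^{r\times N}$ have norm at most one. If $\sigma_r(Y_\beta X_\alpha)\ge1-\eta$ for all $(\alpha,\beta)\ne(1,1)$, then $\sigma_r(Y_1X_1)\ge1-9\eta$.*

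**Proof.** Complete the matrices to isometries, placing the added coordinates where they do not affect the products:

$$
\widetilde X_\alpha=\begin{bmatrix}X_\alpha\\ (I-X_\alpha^{\mathsf T}X_\alpha)^{1/2}\\ 0\end{bmatrix},\qquad
\widetilde Y_\beta=\begin{bmatrix}Y_\beta^{\mathsf T}\\ 0\\ (I-Y_\beta Y_\beta^{\mathsf T})^{1/2}\end{bmatrix}.
$$

Both have orthonormal columns, and $\widetilde Y_\beta^{\mathsf T}\widetilde X_\alpha=Y_\beta X_\alpha$. For a unit vector $v$,

$$
\min_{\|u\|=1}\|\widetilde X_\alpha v-\widetilde Y_\beta u\|^2=2-2\|Y_\beta X_\alpha v\|.
$$

Thus $\sigma_r(Y_\beta X_\alpha)\ge1-\eta$ if and only if every unit vector in the range of $\widetilde X_\alpha$ is within $\sqrt{2\eta}$ of a unit vector in the range of $\widetilde Y_\beta$. Since $Y_\beta X_\alpha$ is square, the same holds with the two ranges exchanged.

Starting from any unit vector in the range of $\widetilde X_1$, pass successively to the ranges of $\widetilde Y_0$, $\widetilde X_0$ and $\widetilde Y_1$. The total distance is at most $3\sqrt{2\eta}=\sqrt{2\cdot9\eta}$. ∎

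### B.2 Collisions in one layer

Consider $\Gamma-1$ consecutive *periods*. Each consists of a *round* of type $0$ followed by a round of type $1$. Every round has its own four non-expansive affine maps $F_0,F_1,G_0,G_1$ of $\mathbb R^N$.

A *play* chooses $(\alpha,\beta)\in\{0,1\}^2$ in each round and applies $G_\beta\circ F_\alpha$. A round is *active* if the choice is $(1,1)$. A play on any stretch of periods is *idle* if it has no active round.

**Lemma B.2.** *Fix a starting state. Suppose that, in every play, the state has norm at most $R$ at every period boundary, including the start. Then there are two plays, each with an active round, such that:*

1. *their first active rounds have different types;*
2. *their last active rounds have different types; and*
3. *their final states are at most $\delta$ apart.*

**Proof.** Call such a pair a *collision*, and suppose there is none. Put

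$$
K=26N^3p,\qquad \eta=\frac1{36K},\qquad m=360KN^2p,\qquad \tau=e^{-\eta m/N}=e^{-10Np}.
$$

Since $\ln(72K\cdot8^p)\le3.6+3N+3.1p\le10Np$, we have

$$
2\tau\le\eta,\qquad (K+1)\tau R\le\delta/4. \tag{3}
$$

Define $\ell_{N+1}=0$ and $\ell_r=(K+1)m\,\ell_{r+1}+K$ for $r=N,\dots,0$. Then

$$
\ell_0+1\le\big((K+1)m\big)^{N+1}\le(2^{19}N^8p^3)^{N+1}\le\Gamma,
$$

so at least $\ell_0$ periods are available. For $1\le r\le N$, consider the statement

> $\mathrm H(r)$: every stretch of $\ell_r$ consecutive periods has an idle play whose map satisfies $\sigma_r<1-\eta$.

Fix $0\le r\le N$, and assume $\mathrm H(r+1)$ if $r<N$. Take a stretch of $\ell_r$ periods. If $r\ge1$, assume also that

$$
\text{every idle play on this stretch has }\sigma_r\ge1-\eta. \tag{4}
$$

We will construct a collision. For $r=N,\dots,1$ in turn, this shows that (4) is impossible and proves $\mathrm H(r)$. For $r=0$, it gives the final contradiction.

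*Step 1: Reduction to $r$ dimensions.* Split the stretch as

$$
I_0,\ P_1,\ I_1,\ \dots,\ P_K,\ I_K,
$$

where each $P_k$ is one period and each $I_k$ has $m\ell_{r+1}$ periods.

If $r<N$, fix an idle play on $I_k$ by concatenating $m$ plays supplied by $\mathrm H(r+1)$. Call its affine map $C_k$. By (S3),

$$
\sigma_{r+1}(C_k)^{r+1}\le(1-\eta)^m,\qquad\text{so}\qquad \sigma_{r+1}(C_k)\le\tau .
$$

If $r=N$, then $I_k$ is empty and $C_k$ is the identity.

Let $\widehat C_k$ have the same value at $0$ as $C_k$, with linear part given by the rank-$r$ truncation of a singular value decomposition. It is non-expansive, and

$$
\|\widehat C_k(h)-C_k(h)\|\le\tau\|h\|. \tag{5}
$$

Let the columns of $J_k\in\mathbb R^{N\times r}$ be the retained left singular vectors. The image of $\widehat C_k$ lies in the $r$-dimensional affine space $S_k=C_k(0)+J_k\mathbb R^r$.

For $c\in\{0,1\}$, let $E_{k,c}$ be the map of period $P_k$ when its round of type $c$ is active and the other round uses $(0,0)$. Let $E_{k,*}$ be the map when both rounds use $(0,0)$. For $c\in\{0,1,*\}$, define

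$$
\Phi_{k,c}=\widehat C_k\circ E_{k,c}:\ S_{k-1}\to S_k .
$$

*Step 2: Active rounds are almost isometric.* Suppose $r\ge1$. In this step, the symbols for maps denote their linear parts. Let $E$ be the map of any idle play on $P_k$. By (4) and (S1), $\sigma_r(C_kEC_{k-1})\ge1-\eta$. By (S2), (3) and (5), $\sigma_r(\widehat C_kE\widehat C_{k-1})\ge1-2\eta$. Since

$$
\widehat C_kE\widehat C_{k-1}=J_k\,\big(J_k^{\mathsf T}\widehat C_kEJ_{k-1}\big)\,J_{k-1}^{\mathsf T}\widehat C_{k-1},
$$

another use of (S1) gives

$$
\sigma_r\big(J_k^{\mathsf T}\widehat C_kEJ_{k-1}\big)\ge1-2\eta. \tag{6}
$$

Now let $(\alpha,\beta)$ vary in the round of type $c$, keeping the other round at $(0,0)$. Cutting the product between $F_\alpha$ and $G_\beta$ writes the $r\times r$ matrix in (6) as $Y_\beta X_\alpha$, with factors of norm at most one. Inequality (6) holds for the three idle choices. By Lemma B.1, the active choice has $\sigma_r\ge1-18\eta$.

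This last matrix represents $\Phi_{k,c}$ in orthonormal coordinates. Since $(1-18\eta)^K\ge1/2$, we obtain:

> $(\ast)$ Every composition of consecutive maps $\Phi_{k,c_k}$, with all $c_k\in\{0,1\}$, is a bijection between the corresponding affine spaces and multiplies each distance by at least $1/2$.

If $r=0$, the spaces $S_k$ are points and $(\ast)$ holds trivially.

*Step 3: The truncation error.* Each $c\in\{0,1,*\}^K$ defines a full play. It uses $(0,0)$ outside the stretch, the fixed idle plays on the $I_k$, and $E_{k,c_k}$ on $P_k$. Its *truncated trajectory* is obtained by replacing every $C_k$ with $\widehat C_k$. For a true state $h$ and a truncated state $\hat h$, (5) gives

$$
\|\widehat C_k(\hat h)-C_k(h)\|\le\|\hat h-h\|+\tau R .
$$

By (3), the true and truncated states at the end of each $I_k$ differ by at most $\delta/4$. In particular, these truncated states have norm at most $2R$. Let $o\in S_0$ be the truncated state at the end of $I_0$, which does not depend on $c$.

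*Step 4: Counting.* For $c\in\{0,1\}^K$, put $\Phi_c=\Phi_{K,c_K}\circ\dots\circ\Phi_{1,c_1}$, and write

$$
\Phi_c(o+J_0v)=a_c+B_cv .
$$

The pair $(a_c,B_c)$ has at most $2N^2$ entries, all in $[-2R,2R]$. Divide this interval into cells of length $\delta/(36NR)$. There are $144N2^{5p}<2^{13Np}$ cells, and hence fewer than $2^{26N^3p}=2^K$ patterns of cells. Two distinct strings $c,c'$ therefore have the same pattern. For $\|v\|\le8R$, they satisfy

$$
\|\Phi_c(o+J_0v)-\Phi_{c'}(o+J_0v)\|\le\big(\sqrt N+8NR\big)\frac{\delta}{36NR}\le\frac\delta4. \tag{7}
$$

*Step 5: Cancelling the common ends.* Let $i\le j$ be the first and last positions at which $c$ and $c'$ differ. Factor

$$
\Phi_c=\Psi_+\circ\Theta\circ\Psi_-,\qquad \Phi_{c'}=\Psi_+\circ\Theta'\circ\Psi_-,
$$

where $\Psi_-$ covers the positions before $i$ and $\Psi_+$ those after $j$. Form two plays from $c$ and $c'$ by replacing every entry outside $[i,j]$ with $*$. These plays satisfy conditions 1 and 2.

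Let $y\in S_{i-1}$ be their common truncated state at the end of $I_{i-1}$. Both $y$ and $\Psi_-(o)$ have norm at most $2R$. By $(\ast)$, $y=\Psi_-(o+J_0v)$ for some $v$ with $\|v\|\le8R$. Applying (7), and then $(\ast)$ to $\Psi_+$, gives

$$
\|\Theta(y)-\Theta'(y)\|\le\delta/2 .
$$

These two points are the truncated states of our plays at the end of $I_j$. By Step 3, the true states there differ by at most $\delta$. All later maps are common to the two plays and non-expansive, so condition 3 holds. This is the required collision. ∎

### B.3 Instructions controlled by two bits

We treat $\mathcal P_n$ and $\mathcal V_n$ together. Words are executed from left to right. An instruction has *size $k$* if it mentions only the states $1,\dots,k$ in $\mathcal P_n$, or only the variables $v_1,\dots,v_k$ and constants in $\mathcal V_n$.

For two words, write $u\equiv_k u'$ in the following cases:

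- in $\mathcal P_n$, if they act identically on the states $1,\dots,k$;
- in $\mathcal V_n$, if they produce the same values of $v_1,\dots,v_k$ from every starting state.

This is an equivalence relation, and it implies $\equiv_{k-1}$. If $s$ and $s'$ are words of blanks and size-$k$ instructions, then $u\equiv_ks$ and $u'\equiv_ks'$ imply $uu'\equiv_kss'$.

A *fork* is a pair of instructions $(s_0,s_1)$ such that either every nonempty word in $s_0,s_1$ acts as its first letter, or every such word acts as its last letter. It has size $k$ if both instructions do. Every instruction $s$ is idempotent, so $(s,s)$ is a fork.

**Lemma B.3.** *Let $s$ be an instruction of size $k-1$, where $k\le n$. There are forks $(f_0,f_1)$ and $(g_0,g_1)$ of size $k$, and words $u,u'$ each consisting of fewer than $n$ instructions of size $k$, such that*

$$
u\,f_\alpha\,g_\beta\,u'\ \equiv_{k-1}\ \begin{cases}s&\text{if }\alpha=\beta=1,\\ \text{blank}&\text{otherwise.}\end{cases}
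$$

**Proof.** For $\mathcal V_n$, let $s$ be $v_i\leftarrow a$. Take $u,u'$ empty, and

$$
f_0=g_0=(v_k\leftarrow v_i),\qquad f_1=(v_k\leftarrow a),\qquad g_1=(v_i\leftarrow v_k).
$$

A word in $f_0,f_1$ acts as its last letter. A word in $g_0,g_1$ acts as its first letter, because that letter makes $v_i=v_k$. Among the first $k-1$ variables, only $v_i$ can change. It receives $a$ under $f_1g_1$ and keeps its value in the other three cases.

For $\mathcal P_n$, let $s$ move the token between $i$ and $i+1\le k-1$. Take

$$
u=[k-1\to k]\cdots[i+1\to i+2],\qquad u'=[i+2\to i+1]\cdots[k\to k-1].
$$

On the states $1,\dots,k-1$, the word $u$ raises every state above $i$ by one, leaving $z=i+1$ vacant. The word $u'$ undoes this shift. Let $(a,b)=(i,i+2)$ if $s=[i\to i+1]$, and $(a,b)=(i+2,i)$ otherwise. Set

$$
f_0=g_0=[z\to a],\qquad f_1=[a\to z],\qquad g_1=[z\to b].
$$

A word in $f_0,f_1$ acts as its last letter, and a word in $g_0,g_1$ as its first. On states other than $z$, the word $f_1g_1$ moves $a$ to $b$ and fixes the rest. The other three words $f_\alpha g_\beta$ fix all such states. ∎

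### B.4 Induction over the layers

Fix a network as in Theorem 3.2. A *run* is a choice of input letters and of errors of norm at most $\delta$. Since $T\le2^{p-2}$, every state in every run has norm at most $2^p+T(2^p+\delta)\le R$.

The *$j$-configuration* at time $t$ consists of $t$, the last $w$ letters, and the last $w$ states of layers $1,\dots,j$. Together with the later letters and the later errors in these layers, it determines the later states of layers $1,\dots,j$. It therefore also determines the later gates of layer $j+1$. Put

$$
T_j=(w+1)(4n\Gamma)^j .
$$

**Lemma B.4.** *Let $0\le j\le L$, and let $(s_0,s_1)$ be a fork of size $n-j$. From any $j$-configuration reached by a run at a time $t\le T-T_j$, there are two continuations such that:*

1. *they have the same length, at most $T_j$, and have errors only in layers $1,\dots,j$;*
2. *their words are $\equiv_{n-j}$-equivalent to $s_0$ and $s_1$, respectively; and*
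3. *they end in the same $j$-configuration.*

**Proof.** For $j=0$, use $s_0$ or $s_1$ followed by $w$ blanks.

Assume the statement for some $j<L$, and put $k=n-j$. Take a fork $(s_0,s_1)$ of size $k-1$, and a $(j+1)$-configuration reached at a time $t\le T-T_{j+1}$.

We lay out $\Gamma-1$ periods as follows. For a round of type $c$, apply Lemma B.3 to $s_c$. The round consists of the instructions of $u$, the fork $(f_0,f_1)$, the fork $(g_0,g_1)$, and the instructions of $u'$. Regard each instruction $s$ of $u$ or $u'$ as the fork $(s,s)$. Altogether we have a fixed list of at most $4n(\Gamma-1)$ forks of size $k$.

Apply the induction hypothesis to these forks in order. There is enough time, because $4n(\Gamma-1)T_j+w\le T_{j+1}$. The two continuations for each fork end in the same $j$-configuration. Hence the continuations for the next fork can be fixed without knowing which was chosen. For the instructions of $u$ and $u'$, always choose the first continuation.

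Along any one of these continuations, the gates of layer $j+1$ are independent of all other choices, and that layer receives no errors. Its state therefore undergoes a fixed non-expansive affine map. In each round, let $F_\alpha$ be the resulting map for $uf_\alpha$, and $G_\beta$ the map for $g_\beta u'$. Every play is part of a run, so its states are bounded by $R$. Lemma B.2 now gives two colliding plays.

By Lemma B.3, the word of a play is $\equiv_{k-1}$-equivalent to the word obtained by writing $s_c$ for each active round of type $c$. Since $(s_0,s_1)$ is a fork, the effect of this word is decided by its first letter or by its last. The colliding plays differ in both. After relabeling them if necessary, their words are $\equiv_{k-1}$-equivalent to $s_0$ and $s_1$.

The two plays end in the same $j$-configuration, and their states in layer $j+1$ differ by at most $\delta$. In one play, choose the error of layer $j+1$ at the final step to make these states equal. This does not affect layers $1,\dots,j$. Append $w$ blanks, with no errors, to both plays. The resulting continuations have equal length at most $T_{j+1}$, and end in the same $(j+1)$-configuration. ∎

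To finish the proof of Theorem 3.2, suppose that $T>T_L$. For $\mathcal P_n$ we have $n-L\ge2$, so $([1\to2],[2\to1])$ is a fork of size $n-L$. For $\mathcal V_n$ we have $n-L\ge1$, so $(v_1\leftarrow0,\ v_1\leftarrow1)$ is such a fork.

Apply Lemma B.4 to this fork, with $j=L$, at time $0$. Extend both runs to length $T$ with blanks and no errors. The automaton accepts exactly one of the two words. The network sees the same letters and states throughout its final window, so it gives the same output on both. This contradicts the assumption that it solves the automaton. Hence $T\le T_L$, which is (2). ∎
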